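# A short proof of closed-loop stability for a Lyapunov-constrained actor-critic method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osinenko, Beckenbach, Göhrt and Streif (2020) proposed an actor-critic method whose constraints are built from a possibly non-smooth control Lyapunov function (CLF). Their main theorem says that, for small sampling times and suitable relaxation terms, the constraints can be met and the sample-and-hold loop is practically stable. This note proves that theorem by one induction on a single scalar quantity. As in the original, the dynamics are locally bounded and Lipschitz uniformly in the input, the critic can represent the CLF, and a nominal policy decreases the CLF from sample to sample. The original radii and ranges of the relaxation terms are retained, the reaching time is explicit, and the critic family need not be positive definite. Every admissible sequence is stabilizing. Feasibility persists if the critic is set to the CLF initially and inside a small ball around the origin.

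*Keywords:* Reinforcement learning control, practical stability, recursive feasibility, Lyapunov methods

## 1. Introduction

Let a plant and an infinite-horizon cost be given by

$$\dot x=f(x,u),\quad x\in\mathbb R^n,\ u\in\mathbb U\subset\mathbb R^m,\qquad\quad \int_0^\infty\rho(x(t),u(t))\,\mathrm dt. \tag{1}$$

An actor-critic method selects inputs with the help of a parametric estimate $\hat J(x,\theta)$ of the optimal cost, called the critic. The estimate changes during operation, so stability is not automatic. Osinenko et al. (2020), cited below as OBGS, enforce it through four constraints derived from a CLF $V$. They prove stability under assumed feasibility (Theorem 2 in the arXiv numbering), then feasibility (Theorem 4), and combine the two in their main result (Theorem 7).

The closest later works:

- (a) extend these constraints to bounded noise, again with separate theorems on convergence and feasibility (Yaremenko et al., 2022);
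- (b) change the algorithm so that a stabilizing policy takes over whenever the critic update is infeasible (Osinenko et al., 2024);
- (c) treat a variant by a short telescoping argument, assuming feasibility and exact state prediction (Osinenko, 2026).

Like OBGS, all three impose a positive-definite lower bound on the critic.

The **contribution** of this note is a single argument for stability and feasibility of the original algorithm. Let $S_k$ be the largest critic value that the first constraint allows at step $k$. Away from the origin, with sampling time $\delta$ and a constant $c>0$, the constraints give

$$V(x_{k+1})\le S_{k+1}\le S_k-c\delta .$$

The left inequality makes $V$ an allowed next critic. It also bounds the state, because it traps the fixed function $V$ under a decreasing sequence. The state therefore never has to be recovered from a changing critic. One recursion replaces the overshoot estimates for the critic, the passage through an intermediate band of levels, and the separate feasibility analysis of OBGS. It also covers repeated visits to the vicinity of the origin and gives the reaching time, for which OBGS refer to the literature.

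The Euler error estimate and the feasible candidate are taken from OBGS. Versions of the two inequalities occur there in different proofs, as their (18) and (23), with the latter serving feasibility only. A Lyapunov function that depends on the state and on the previous solution is familiar from suboptimal model predictive control (Scokaert et al., 1999; Allan et al., 2017).

The theorem is proved in Section 3. Section 4 examines its hypotheses and is not used in the proof.

*Notation.* $\mathcal B_s=\{x:\|x\|\le s\}$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

## 2. Preliminaries

The input is held at $u_k\in\mathbb U$ on $[k\delta,(k+1)\delta)$, and $x_k:=x(k\delta)$. The state reached from $x_k$ after holding $u$ for one period is $x^u_{k+1}$. Its Euler prediction is $\hat x^u_{k+1}:=x_k+\delta f(x_k,u)$. On every ball, $f$ is assumed bounded and Lipschitz in $x$, uniformly in $u\in\mathbb U$. OBGS use this property to define their constants $\bar f$ and $L_f$.

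**Definition 1.** A control scheme *practically stabilizes* (1) if, for given $0<r<R$ and all sufficiently small $\delta$, the trajectories from $\mathcal B_R$ are bounded and lie in $\mathcal B_r$ for $t\ge T$, where $T$ is the same for all of them.

**Assumption 1.** The function $V$ is locally Lipschitz and lies between two $\mathcal K_\infty$ functions of $\|x\|$. The function $w$ is continuous and positive definite. For each compact $\mathbb X$ there is a compact $\mathbb U_{\mathbb X}\subseteq\mathbb U$ such that, for $x\in\mathbb X$,

$$\inf_{u\in\mathbb U_{\mathbb X}}\mathcal D_{f(x,u)}V(x)\le-w(x),\qquad \mathcal D_vV(x):=\liminf_{\tau\downarrow0}\frac{V(x+\tau v)-V(x)}{\tau}.$$

The critic is $\hat J(x,\theta)=\langle\theta,\varphi(x)\rangle$, with $\varphi$ locally Lipschitz and $\varphi(0)=0$. The weights range over $\Theta=\{\theta\in\mathbb R^p:\underline\theta\le\|\theta\|\le\bar\theta\}$, or over any subset for which the next assumption holds.

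**Assumption 2.** $V=\hat J(\cdot,\theta^\#)$ for some $\theta^\#\in\Theta$.

Let $q_1\in\mathcal K_\infty$ satisfy $q_1(\|x\|)\le V(x)$. OBGS take $q_1=\underline\theta\,\underline l$, having required $\hat J(x,\theta)\ge\underline l(\|x\|)\|\theta\|$ for all $\theta$. For $x\ne0$, that requirement cannot hold for both a nonzero $\theta$ and $-\theta$. Only its consequence $q_1(\|x\|)\le V(x)$ is kept here.

The remaining data are those of OBGS. Fix $0<r<R$ and $\eta_R>0$. Put $\bar J:=\sup_{\mathcal B_R\times\Theta}\hat J$ and choose $R^*>R$ with $q_1(R^*)\ge\bar J+\eta_R$. With $L_\varphi$ a Lipschitz constant of $\varphi$ on $\mathcal B_{R^*}$, set

$$q_2(s):=\bar\theta L_\varphi s,\qquad v^*:=q_1(r),\qquad r^*:=q_2^{-1}(v^*/2),\qquad \bar w:=\min_{r^*\le\|x\|\le R^*}\frac{w(x)}2 .$$

These definitions give $r^*<r$, $\bar w>0$ and

$$q_1(\|x\|)\le V(x)\le q_2(\|x\|)\ \text{ on }\mathcal B_{R^*},\qquad \hat J\le v^*/2\ \text{ on }\mathcal B_{r^*}\times\Theta. \tag{2}$$

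The ball $\mathcal B_{r^*}$ is called the *core*.

**Definition 2.** A number $\bar\delta>0$ is a *nominal sampling bound* if for each $0<\delta\le\bar\delta$ there is a policy $\mu$ with values in $\mathbb U$ such that

$$V\big(x^{\mu(x_k)}_{k+1}\big)-V(x_k)\le-\tfrac\delta2w(x_k)\qquad\text{for all }x_k\in\mathcal B_{R^*}\setminus\mathcal B_{r^*}. \tag{3}$$

Such a $\bar\delta$ is part of the data of Theorem 7 of OBGS, through their Remark 1, and it has the same role here. Section 4 constructs it for convex compact velocity sets and shows that it must be assumed in general.

Given $\theta_{-1}\in\Theta$ and relaxation terms $\varepsilon_{1,2,3}\ge0$, the method minimizes a squared Bellman error over $(u,\theta)\in\mathbb U\times\Theta$ at each step $k\ge0$, subject to

$$\hat J(x_k,\theta)\le\hat J(x_k,\theta_{k-1})+\varepsilon_1, \tag{C1}$$

$$V(\hat x^u_{k+1})\le\hat J(\hat x^u_{k+1},\theta)+\varepsilon_2, \tag{C2}$$

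$$\hat J(\hat x^u_{k+1},\theta)-\hat J(x_k,\theta)\le-\tfrac\delta2w(x_k)+\varepsilon_3, \tag{C3}$$

$$q_1(\|x_k\|)\le\hat J(x_k,\theta)\le q_2(\|x_k\|). \tag{C4}$$

A tuple $(u_k,\theta_k)\in\mathbb U\times\Theta$ is *admissible* if it satisfies (C1)–(C4) or if $x_k$ lies in the core. An *admissible sequence* has an admissible tuple at every $k\ge0$. The objective plays no role below.

## 3. Main results

On $\mathcal B_{R^*+1}$, let $\bar f>0$ bound $\|f\|$, and let $L_f,L>0$ be Lipschitz constants of all $f(\cdot,u)$ and all $\hat J(\cdot,\theta)$, respectively. Put $M:=L\bar f(1+L_f)$.

If $x_k\in\mathcal B_{R^*}$ and $\bar f\delta<1$, the solution under a held input $u$ cannot leave $\mathcal B_{R^*+1}$ within one period. It thus exists on $[k\delta,(k+1)\delta]$ and stays within $\bar f\delta$ of $x_k$. Integrating $f(x(t),u)-f(x_k,u)$ gives $\|x^u_{k+1}-\hat x^u_{k+1}\|\le L_f\bar f\delta^2$. Hence, on this interval and for every $\theta\in\Theta$,

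$$|\hat J(x(t),\theta)-\hat J(x_k,\theta)|\le M\delta, \tag{4}$$

$$|\hat J(x^u_{k+1},\theta)-\hat J(\hat x^u_{k+1},\theta)|\le M\delta^2. \tag{5}$$

Both estimates apply to $V=\hat J(\cdot,\theta^\#)$. Define

$$c:=\frac{\bar w}{10},\qquad \eta:=\min\Big\{\eta_R,\frac{v^*}4\Big\},\qquad \bar\delta_1:=\min\Big\{\bar\delta,\ \frac1{2\bar f},\ \frac cM,\ \frac\eta{9c+M}\Big\}.$$

**Theorem 1.** *In the setting of Section 2, let Assumptions 1–2 hold and let $\bar\delta$ be a nominal sampling bound. Let $x(0)\in\mathcal B_R$, $0<\delta\le\bar\delta_1$ and*

$$\varepsilon_2+2M\delta^2\le\varepsilon_1,\qquad M\delta^2\le\varepsilon_3,\qquad \varepsilon_1+\varepsilon_3\le8c\delta. \tag{6}$$

*i) Under every admissible sequence, $x(t)\in\mathcal B_{R^*}$ for all $t\ge0$, and $x(t)\in\mathcal B_r$ for all $t\ge T:=\bar J/c$.*

*ii) Suppose that the tuples before step $k$ are admissible and $x_k\notin\mathcal B_{r^*}$. Then $(\mu(x_k),\theta^\#)$ is admissible if $\theta_{k-1}=\theta^\#$, or if $k\ge1$ and $x_{k-1}\notin\mathcal B_{r^*}$.*

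*In particular, take $\theta_{-1}=\theta^\#$ and use $\theta^\#$ in the core. Then the constraints stay feasible outside the core whichever admissible tuples are selected. So an admissible sequence exists, and it practically stabilizes (1).*

Since $M\delta^2\le c\delta$, condition (6) holds throughout the ranges obtained by OBGS,

$$3c\delta\le\varepsilon_1\le5c\delta,\qquad 0\le\varepsilon_2\le c\delta,\qquad c\delta\le\varepsilon_3\le3c\delta. \tag{7}$$

Theorem 1 therefore contains their Theorem 7.

**Proof.** Set

$$S_k:=\hat J(x_k,\theta_{k-1})+\varepsilon_1,\qquad W_k:=\max\{V(x_k),S_k\},$$

and note that $\varepsilon_1+c\delta+M\delta\le\eta$. In particular, $W_0\le\bar J+\varepsilon_1\le q_1(R^*)$.

Suppose that $W_k\le q_1(R^*)$. Then $x_k\in\mathcal B_{R^*}$, so (4) and (5) are available. Apply any admissible tuple $(u_k,\theta_k)$. If $x_k$ is outside the core, then

$$\begin{aligned}
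V(x_{k+1})&\le\hat J(\hat x^{u_k}_{k+1},\theta_k)+\varepsilon_2+M\delta^2&&\text{by (5), (C2)}\\
&\le S_{k+1}&&\text{by (5), (6)}\\
&\le\hat J(\hat x^{u_k}_{k+1},\theta_k)+\varepsilon_1+M\delta^2&&\text{by (5)}\\
&\le S_k-10c\delta+\varepsilon_3+\varepsilon_1+M\delta^2&&\text{by (C3), (C1)}\\
&\le S_k-c\delta&&\text{by (6) and }M\delta\le c.
\end{aligned} \tag{8}$$

If $x_k$ is in the core, (2) and (4) give $W_{k+1}\le v^*/2+M\delta+\varepsilon_1\le\frac34v^*$. In both cases,

$$W_{k+1}\le\max\{W_k-c\delta,\ \tfrac34v^*\}. \tag{9}$$

Thus $W_{k+1}\le q_1(R^*)$, and by induction (9) holds for as long as admissible tuples are applied.

i) Iterating (9) gives $W_k\le\max\{\bar J+\varepsilon_1-ck\delta,\frac34v^*\}$. For $t\in[k\delta,(k+1)\delta]$, estimate (4) then yields

$$q_1(\|x(t)\|)\le V(x(t))\le W_k+M\delta\le\max\{\bar J+\eta-ct,\ v^*\}.$$

The right side never exceeds $q_1(R^*)$, and it equals $v^*=q_1(r)$ for $t\ge T$.

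ii) The induction gives $x_k\in\mathcal B_{R^*}$. For $(\mu(x_k),\theta^\#)$, constraint (C1) reads $V(x_k)\le S_k$. This is immediate if $\theta_{k-1}=\theta^\#$, and otherwise it is part of (8) at step $k-1$. Constraint (C2) reads $0\le\varepsilon_2$. Constraint (C3) follows from (3), (5) and $M\delta^2\le\varepsilon_3$. Constraint (C4) is contained in (2). ∎

**Remark 1.** The bounds (7) scale with $\delta$, as in the proofs of OBGS. The existence of a stabilizing admissible sequence also holds with bounds independent of $\delta$. Enlarging the $\varepsilon_i$ preserves admissibility, so any $\varepsilon_i\ge3c\bar\delta_1$ will do for that claim.

**Remark 2.** Stability was obtained without (C4), so Theorem 1 remains true if (C4) is deleted from the algorithm.

If (C4) is kept and feasibility is assumed, only the last inequality of (6) is needed. This recovers the conditional statement, Theorem 2 of OBGS.

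**Corollary 2.** *In Theorem 1, replace (6) by $\varepsilon_1+\varepsilon_3\le8c\delta$, and let also $\bar f\delta\le r-q_1^{-1}(\frac34v^*)$. Under every admissible sequence, $x(t)$ is bounded and lies in $\mathcal B_r$ for $t\ge T$.*

**Proof.** Replace $V(x_k)$ by $q_1(\|x_k\|)$ in $W_k$. At every step, $q_1(\|x_k\|)\le\max\{S_k,v^*/2\}$, by (C4) and (C1) outside the core and by (2) inside it. This replaces the first two lines of (8), so (9) persists. If $t\in[k\delta,(k+1)\delta]$ and $t\ge T$, then $q_1(\|x_k\|)\le\max\{\varepsilon_1+c\delta,\frac34v^*\}=\frac34v^*$. Both claims now follow from $\|x(t)-x_k\|\le\bar f\delta$. ∎

## 4. Case study and discussion

The example of OBGS is the non-holonomic integrator with state $x=(a,b,z)$,

$$(\dot a,\dot b,\dot z)=(u_1,\ u_2,\ au_2-bu_1),\qquad u\in[-1,1]^2,$$

and the CLF $V=a^2+b^2+2z^2-2|z|\sqrt{a^2+b^2}$ (Clarke, 2011). The components of $\varphi$ are the four summands of $V$, so $\theta^\#=(1,1,1,1)$. The shell $\Theta$ contains indefinite critics, but Theorem 1 needs only the lower bound $V\ge\|x\|^2/3$. A nominal sampling bound is supplied by the next result, whose proof follows the idea behind multidirectional mean value inequalities (Clarke and Ledyaev, 1994).

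**Proposition 3.** *In the setting of Section 2, let Assumptions 1–2 hold and let $f(x,\mathbb U)$ be convex and compact for every $x$. Then a nominal sampling bound exists.*

**Proof.** Let $\delta\le1/(2\bar f)$ be so small that $|w(y)-w(x)|+2M\delta\le\bar w$ whenever $x\in\mathcal B_{R^*}$ and $\|y-x\|\le\bar f\delta$. Fix $x\in\mathcal B_{R^*}\setminus\mathcal B_{r^*}$ and put $F:=f(x,\mathbb U)$. The function $h(s):=\min_{v\in F}V(x+sv)$ is Lipschitz on $[0,\delta]$.

For $s<\delta$, take $y\in x+sF$ with $V(y)=h(s)$. By convexity, $y+\tau f(x,u)\in x+(s+\tau)F$ for all $u\in\mathbb U$ and $\tau>0$. Wherever $h'(s)$ exists, it follows that

$$h'(s)\le\inf_u\mathcal D_{f(x,u)}V(y)\le\inf_u\mathcal D_{f(y,u)}V(y)+M\delta\le-w(y)+M\delta\le-\tfrac12w(x)-M\delta .$$

Integration gives $h(\delta)\le V(x)-\frac\delta2w(x)-M\delta^2$. Choose $\mu(x)$ so that $f(x,\mu(x))$ attains $h(\delta)$. Then (5) yields (3). ∎

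Two examples show that the nominal sampling bound and the proviso in Theorem 1 ii) cannot simply be dropped.

**Example 1 (the nominal sampling bound).** Let $x=(a,b)$, $\dot x=u\in\{-1,1\}^2$ and

$$V(x)=a^2(1+g(b))+b^2,\qquad g(b)=4b^2\sin^2(1/b),\quad g(0)=0.$$

The function $g$ is differentiable everywhere, with $0\le g\le4$ and $|g'|\le12$. Since $\min_u\mathcal D_uV=-|\partial_aV|-|\partial_bV|$, Assumption 1 holds with $w=2|a|+\max\{0,2|b|-12a^2\}$.

Take $x=(1,b)$ with $b=1/(j\pi)$, $j\in\mathbb N$, and $\delta=b^2$. Then $g(b)=0$ and $1/(b+\delta u_2)=j\pi-u_2/(1+bu_2)$. Therefore

$$V(x+\delta u)-V(x)=\delta\big(2u_1+4\sin^21+o(1)\big)\qquad(j\to\infty).$$

As $4\sin^21>2$, every input increases $V$ for large $j$. So (3) does not follow from Assumption 1 alone, contrary to Remark 1 of OBGS. Feasibility fails as well. With $\varphi=V$, $r=1$ and $R=2$, constraint (C4) forces $\theta>0$, and then (C3) is violated at these initial states whenever $\varepsilon_3\le\bar w\delta$.

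**Example 2 (weights in the core).** Let $\dot x=u\in[-1,1]$, $V=\varphi=|x|$, $\frac1{20}\le|\theta|\le1$ and $q_1(s)=s/20$, so that $r^*=r/40$. Take $w=\min\{1,|x|/r^*\}$. Then $c=\frac1{20}$, and (6) implies $\varepsilon_1,\varepsilon_3\le\frac25\delta$.

Suppose that the state leaves the core with $\theta_{k-1}=\frac1{20}$. Constraints (C3) and (C4) require $\theta\ge\frac1{10}$, whereas (C1) requires $\theta\le\frac1{20}+\frac{2\delta}{5r^*}$. These are incompatible for $\delta<r^*/8$. Arbitrary weights in the core, which OBGS allow, are thus covered by the stability claim but can destroy feasibility. A related obstruction in continuous time appears in Osinenko (2026, Section 2.3).

## 5. Conclusion

The main theorem of OBGS follows from the scalar recursion (9). After each step outside the core, the bound imposed by (C1) has decreased and still dominates the CLF, which gives stability and feasibility together. The critic family need not be positive definite. The sampled decay of the CLF remains a hypothesis in general and holds automatically for convex compact velocity sets.

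## References

Allan, D.A., Bates, C.N., Risbeck, M.J., and Rawlings, J.B. (2017). On the inherent robustness of optimal and suboptimal nonlinear MPC. *Systems & Control Letters*, 106, 68–78.

Clarke, F. (2011). Lyapunov functions and discontinuous stabilizing feedback. *Annual Reviews in Control*, 35(1), 13–33.

Clarke, F. and Ledyaev, Y. (1994). Mean value inequalities in Hilbert space. *Trans. Amer. Math. Soc.*, 344(1), 307–324.

Osinenko, P. (2026). Continuous-time critic as a Lyapunov function: Projected adaptation and cart-pole stabilization. arXiv:2610.09988.

Osinenko, P., Beckenbach, L., Göhrt, T., and Streif, S. (2020). A reinforcement learning method with closed-loop stability guarantee. arXiv:2006.14034.

Osinenko, P., Yaremenko, G., Zashchitin, R., Bolychev, A., Ibrahim, S., and Dobriborsci, D. (2024). Critic as Lyapunov function (CALF): a model-free, stability-ensuring agent. arXiv:2409.09869.

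Scokaert, P.O.M., Mayne, D.Q., and Rawlings, J.B. (1999). Suboptimal model predictive control (feasibility implies stability). *IEEE Trans. Automat. Control*, 44(3), 648–654.

Yaremenko, G., Malaniya, G., and Osinenko, P. (2022). A framework for online, stabilizing reinforcement learning. arXiv:2207.08730.
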